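# Cohypomonotone Inclusions at and beyond the Threshold ρ = 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inclusions $0\in F(x)+G(x)$ in $\mathbb R^d$ where $F$ is $L$-Lipschitz, $G$ is maximally monotone, and $F+G$ is $\rho$-cohypomonotone. They cover a class of constrained nonconvex-nonconcave min-max problems. Alacaoglu, Kim and Wright reach residual $\varepsilon$ with $\widetilde O(\varepsilon^{-1})$ first-order oracle calls when $\rho L<1$, and their bound diverges as $\rho L\to1$. We prove that polynomial complexity continues past this threshold, with no further assumption on $F$ or $G$.

For an absolute constant $c>0$, a deterministic method solves every instance with $\rho L\le 1+c/\log^2(4d)$ in $O(d\log^3(2d)+LR/\varepsilon)$ calls, where $R$ bounds the initial distance to a solution. In the same range, $d^2\operatorname{polylog}(dLR/\varepsilon)$ calls also suffice. The factor $d^2$ improves to $d$ on a smaller range that still contains all $\rho L\le1$. Every method needs $\Omega(d)$ calls once $\rho L\ge1$. The proof relates two resolvents of $F+G$ by a nearly isometric map and inverts this map by Broyden updates.

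## 1 Introduction

Our starting point is the problem
$$\min_{\xi\in U}\max_{\zeta\in V}f(\xi,\zeta),$$
with closed convex sets $U,V$ and a possibly nonconvex-nonconcave function $f$ whose gradient is Lipschitz. Take $F=(\nabla_\xi f,-\nabla_\zeta f)$ and let $G$ be the normal cone of $U\times V$. Stationarity is then an instance of the inclusion
$$0\in A(x^\star),\qquad A:=F+G. \tag{1.1}$$
We treat (1.1) for every $L$-Lipschitz $F$ and maximally monotone $G$ such that $A$ is *$\rho$-cohypomonotone* [3, 7]:
$$\langle u-u',x-x'\rangle\ge-\rho\|u-u'\|^2\qquad\text{for all }(x,u),(x',u')\in\operatorname{gra}A. \tag{1.2}$$

**Motivation.** Condition (1.2) holds, for instance, for interaction dominant min-max problems [10]. The product $\rho L$ measures how much nonmonotonicity a method tolerates. Anchored extragradient methods cover $\rho L<1/2$ [6, 16]. The main theorem of Alacaoglu, Kim and Wright [1, Theorem 2.1] covers $\rho L<1$. To our knowledge, no polynomial bound has been published for the general problem (1.1) with $\rho L\ge1$. The next example indicates why the endpoint is delicate.

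**Example 1.1.** Let $G=0$ and $\rho^{-1}\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|$. Then (1.2) follows from the Cauchy–Schwarz inequality. At $\rho L=1$, this includes $F(x)=LQ(x-x^\star)$ for every orthogonal $Q$, so a single value of $F$ says nothing about the direction of $x^\star$. For $\rho L>1$, it also includes nonlinear and nondifferentiable maps. ◆

**First-order oracles.** As in [1], one call provides a value of $F$ and a value of a resolvent of $G$. We count the calls needed to find $x$ with $\operatorname{dist}(0,A(x))\le\varepsilon$. Logarithms are in base 2. Given $R\ge\|x_0-x^\star\|$ and $0<\varepsilon\le LR$, write
$$X=LR/\varepsilon,\qquad H=\log(256\,dX).$$

| Reference | Range of $\rho L$ | Oracle calls |
|---|---|---|
| [6] | $<1/2$ | $O(X)$ for fixed $\rho L$ |
| [1, Corollary 2.2] | $<1$ | $\widetilde O\big(X/(1-\rho L)^2\big)$ |
| Theorem 3.1(a) | $\le1+(30\log(32d))^{-2}$ | $O(d^2H^2\log(2d))$ |
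| Theorem 3.1(b) | $\le1+(150H)^{-2}$ | $O(dH^3)$ |
| Corollary 3.2 | $\le1+(600\log(4d))^{-2}$ | $O(d\log^3(2d)+X)$ |
| Theorem 4.1 | $\ge1$ | at least $d/2-1$, if $X\ge2$ |

*Table 1: Complexity of (1.1) under (1.2). All upper bounds allow constraints.*

**Contributions.** Section 2 extends the $O(1/k)$ last-iterate rate of [1, Theorem 2.1] to $\rho L\le1+c/\log^2(4d)$. Its main component is a subsolver that evaluates the resolvent of $\eta A$ for a step size $\eta>1/L$, where the subproblem need not be monotone.

Section 3 combines this subsolver with cutting planes to obtain the upper bounds in Table 1. For $\rho L<1$, Theorem 3.1(b) has no dependence on $1-\rho L$ and only polylogarithmic dependence on $1/\varepsilon$. Up to logarithms, it improves the bound of [1] whenever $d\ll X/(1-\rho L)^2$.

Unlike the bound of [1], ours depend on $d$. Section 4 shows that this is unavoidable for $\rho L\ge1$, and that Theorem 3.1(b) is optimal there up to the factor $H^3$.

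### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B(x,r)$ for a closed ball. The resolvent $J_{\gamma G}=(\mathrm{Id}+\gamma G)^{-1}$ is everywhere defined and nonexpansive.

**Assumption 1.** The map $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and $G$ is maximally monotone. Problem (1.1) has a solution $x^\star\in\mathcal B(x_0,R)$. The numbers $L,R>0$ are known.

**Assumption 2.** The operator $A=F+G$ satisfies (1.2).

**Two step sizes.** Our algorithms take a parameter $t\in(0,1/150]$ with $\rho L\le1+t^2$. All lemmas below assume this, together with Assumptions 1 and 2. Set
$$\gamma=\frac1{(1+t)L},\quad \eta=\frac1{(1-t)L},\quad \bar\rho=\frac{\eta+\gamma}2,\quad \lambda=\frac{\eta-\gamma}2,\quad \kappa=\frac\eta\gamma,\quad \beta=\kappa-\frac1\kappa .$$
Then
$$\bar\rho=\frac1{(1-t^2)L}\ge\rho,\qquad \lambda\ge\frac tL,\qquad 1<\kappa\le1.02,\qquad \beta=\frac{4t}{1-t^2}\le4.5t.$$
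To each $z=(x,u)\in\operatorname{gra}A$ we attach the points
$$p(z)=x+\gamma u,\qquad m(z)=x+\bar\rho u,\qquad w(z)=x+\eta u.$$
All three equal $x^\star$ at $z=(x^\star,0)$. Since $\bar\rho\ge\rho$, Assumption 2 gives
$$\langle u-u',m(z)-m(z')\rangle\ge0\qquad\text{for all }z,z'\in\operatorname{gra}A. \tag{1.3}$$

We access the oracle through a forward-backward step, with a correction as in Tseng [23]. For $q,x\in\mathbb R^d$, define $S_q(x)=(x^+,u^+)$ by
$$x^+=J_{\gamma G}(q-\gamma F(x)),\qquad u^+=\frac{q-x^+}{\gamma}-F(x)+F(x^+). \tag{1.4}$$
This pair belongs to $\operatorname{gra}A$. It costs one call when $F(x)$ has been stored.

## 2 Algorithm and Analysis with Halpern Iteration

> **Algorithm 1: Inexact Halpern iteration**
>
> Set $z_0=S_{x_0}(x_0)$, $m_0=x_0$ and $B=\mathrm{Id}$. For $k=1,\dots,K$:
>
> 1. Set $c_k=\frac1kx_0+\frac{k-1}km_{k-1}$.
> 2. Set $z_k=(x_k,u_k)=\mathtt{Invert}(c_k,z_{k-1},R/k^2)$ and $m_k=m(z_k)$.

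> **Algorithm 2: $\mathtt{Invert}(c,z,\tau)$**
>
> The matrix $B$ persists between invocations. The mode, *reset* or *keep*, is fixed in advance.
>
> While $r:=\|c-w(z)\|>\tau$, perform the following *trial*:
>
> 1. Set $b=(c-w(z))/r$. If $B$ is invertible, set $v=B^{-1}b/\|B^{-1}b\|$. Otherwise let $v$ be a unit vector in $\ker B$.
> 2. Set $q=p(z)+rv$. Starting from $z$, apply $(x,u)\mapsto S_q(x)$ a total of $n=\lceil5/t\rceil$ times. Call the result $z'$.
> 3. Set $y=(w(z')-w(z))/r$.
> 4. If $\|y-b\|\le1/2$, *accept*: set $z\leftarrow z'$, and in reset mode also $B\leftarrow\mathrm{Id}$.
> 5. Otherwise *reject*: set $B\leftarrow B+(y-Bv)v^\top$.
>
> Return $z$.

### 2.1 Algorithm Construction and Analysis Ideas

**(I)** Solving $w(z)=c$ amounts to evaluating $J_{\eta A}(c)$. Since $\eta>\rho$, Halpern iteration [12] on a relaxation of this resolvent has rate $O(1/k)$. With exact solves, the points $c_k$ follow the outer iteration of [1] with parameter $\bar\rho$.

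**(II)** Solving $p(z)=q$ amounts to evaluating $J_{\gamma A}(q)$. Since $\gamma L<1$, iterating (1.4) does this at a linear rate. We can therefore evaluate $\Phi=w\circ p^{-1}$, whereas (I) requires its inverse.

**(III)** Cohypomonotonicity implies that $\Phi$ never shrinks distances. Assumption 1 implies that it stretches them by at most $\kappa=1+O(t)$.

**(IV)** On a ball, the difference quotients of such a map agree with a single matrix up to error $O(t\log d)$, over a polynomial range of lengths. Each rejected trial moves $B$ closer to that matrix by Broyden's update [4]. Each accepted trial halves the error.

**Discussion.** The analysis in [1] uses one step size for both (I) and (II), which forces $\rho<\eta<1/L$. We use two and pay for converting between them. The conversion works when $t\log d$ is small. The admissible excess in $\rho L$ is $t^2$, which explains the width $1/\log^2d$.

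Step (IV) belongs to the rigidity theory of near-isometries developed by John [14] and Kalton [15]. We prove the version that we need.

### 2.2 Analysis

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $t>0$ satisfy $\rho L\le1+t^2$. Run Algorithm 1 either*

*(a) in reset mode, with $30t\log(32d)\le1$, or*

*(b) in keep mode, with $30t\log(576dK^2)\le1$.*

*Then, for $k=1,\dots,K$,*
$$\operatorname{dist}(0,A(x_k))\le\|u_k\|\le\frac{3LR}{tk}.$$
*The total number of oracle calls is $O(t^{-1}dK\log(2K))$ in case (a) and $O(t^{-1}(d+K\log(2K)))$ in case (b).*

**Corollary 2.2.** *Under Assumptions 1 and 2, the last iterate of Algorithm 1 reaches residual $\varepsilon\in(0,LR]$ with*

*(a) $O(dXH\log^2(2d))$ calls if $\rho L\le1+(30\log(32d))^{-2}$;*

*(b) $O(dH+XH^3)$ calls if $\rho L\le1+(150H)^{-2}$.*

**Remark 2.3.** The algorithm does not use the value of $\rho$. Its arithmetic cost is polynomial, with one linear system per trial. The theorem also controls the fixed-point residual used in [1], because $\eta^{-1}(\mathrm{Id}-J_{\eta A})(w(z_k))=u_k$.

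**Outline of the analysis.** We first bound the outer residuals, assuming that each invocation of $\mathtt{Invert}$ returns. We then prove termination and bound the cost of all invocations together. Proofs omitted here are in Appendix A.

#### 2.2.1 Outer-Loop Complexity

Call an invocation $\mathtt{Invert}(c,z,\tau)$ *admissible* if $\|c-x^\star\|\le3R$ and $\|c-w(z)\|\le6R$.

**Lemma 2.4.** *Every invocation made by Algorithm 1 is admissible. Every returned pair satisfies $\|u_k\|\le3R/(\lambda k)$.*

#### 2.2.2 Inner-Loop Complexity

**Lemma 2.5.** *The maps $p,w:\operatorname{gra}A\to\mathbb R^d$ are bijections, and $\Phi=w\circ p^{-1}$ satisfies*
$$\|a-a'\|\le\|\Phi(a)-\Phi(a')\|\le\kappa\|a-a'\|\qquad\text{for all }a,a'\in\mathbb R^d.$$

**Lemma 2.6.** *For every ball $\mathcal B$ of diameter $\Delta>0$, there is a matrix $T$ with $\|T\|\le\kappa$ such that*
$$\left\|\frac{\Phi(a+rv)-\Phi(a)}r-Tv\right\|\le\beta\log\frac{32d\Delta}{r}$$
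*for all $a\in\mathcal B$, all unit vectors $v$, and all $0<r\le\Delta$.*

The algorithm never computes $T$. It serves only to measure the progress of $B$.

**Lemma 2.7.** *Consider consecutive trials that begin with $B=\mathrm{Id}$ and have no reset between them. They may span several invocations. Suppose that their base points $p(z)$ lie in one ball of diameter $\Delta$, that their values of $r$ lie in $[r_0,\Delta]$ with $r_0>0$, and that*
$$30t\log(32d\Delta/r_0)\le1.$$
*Then at most $82d$ of these trials are rejected.*

**Theorem 2.8.** *Consider at most $K$ successive admissible invocations of $\mathtt{Invert}$, starting with $B=\mathrm{Id}$. Suppose all tolerances are at least $\tau_0\in(0,R]$, and let $M=\lceil\log(6R/\tau_0)\rceil$. In each of the following cases, all invocations terminate, and together they use at most*

*(a) $nKM(82d+1)$ oracle calls in reset mode, if $30t\log(32d)\le1$;*

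*(b) $n(KM+82d)$ oracle calls in keep mode, if $30t\log(576dR/\tau_0)\le1$.*

In case (b), the cost of learning $B$ is paid once for the whole run.

#### 2.2.3 Total Complexity

*Proof of Theorem 2.1.* Either hypothesis implies $t\le1/150$. By Lemma 2.4, each invocation is admissible once the earlier ones have returned. Theorem 2.8 with $\tau_0=R/K^2$ then shows that it returns too. The same theorem bounds the cost, with $M=O(\log(2K))$ and $n=O(1/t)$. Initialization takes two more calls. The residual bound follows from Lemma 2.4 and $\lambda\ge t/L$. ∎

## 3 Algorithm and Analysis with Cutting Planes

### 3.1 Algorithm Construction and Analysis Ideas

The subsolver may already spend order $d$ trials on learning $B$. We can therefore afford an outer method with order $d\log(1/\varepsilon)$ iterations.

We use the center-of-gravity method [17, 19]. An approximate resolvent either has small residual or gives a cut that preserves a fixed ball around $x^\star$. Cuts of this kind appear in [2, 21, 22]. What is new is that Algorithm 2 supplies them when $\rho L\ge1$.

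> **Algorithm 3: Cutting planes with inexact resolvents**
>
> Set $\tau=t\varepsilon/(2L)$, $z_0=S_{x_0}(x_0)$, $B=\mathrm{Id}$ and $\mathcal K_1=\mathcal B(x_0,2R)$. For $k=1,2,\dots$:
>
> 1. Let $c_k$ be the centroid of $\mathcal K_k$.
> 2. Set $z_k=(x_k,u_k)=\mathtt{Invert}(c_k,z_{k-1},\tau)$.
> 3. If $\|u_k\|\le\varepsilon$, return $z_k$.
> 4. Set $\mathcal K_{k+1}=\{y\in\mathcal K_k:\langle u_k,y-c_k\rangle\le0\}$.

### 3.2 Analysis

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le LR$. In each of the following cases, if $\rho L\le1+t^2$, then Algorithm 3 returns $(x,u)\in\operatorname{gra}A$ with $\|u\|\le\varepsilon$.*

*(a) In reset mode with $t=1/(30\log(32d))$, it uses $O(d^2H^2\log(2d))$ oracle calls.*

*(b) In keep mode with $t=1/(150H)$, it uses $O(dH^3)$ oracle calls.*

Choosing between the two modes gives a nearly linear dependence on $d$, on a range that does not depend on $\varepsilon$.

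**Corollary 3.2.** *Let Assumptions 1 and 2 hold, fix $a\ge3$, and suppose*
$$\rho L\le1+\big(150(a+1)\log(4d)\big)^{-2}.$$
*For every $\varepsilon\in(0,LR]$, a deterministic method reaches residual $\varepsilon$ with*
$$O\big(d\log^3(2d)+(LR/\varepsilon)^{3/a}\big)$$
*oracle calls. The implied constant depends only on $a$.*

**Remark 3.3.** Exact centroids cost no oracle calls, but they are expensive to compute. The ellipsoid method can replace them, with centers outside $\mathcal K_1$ cut off at no oracle cost. This multiplies the bound on the number of cuts by $O(d)$ and makes the number of arithmetic operations polynomial in $d$ and $H$.

**Outer-loop complexity.** The number of cuts follows from a volume argument.

**Lemma 3.4.** *Every invocation made by Algorithm 3 is admissible, and there are at most $1+2d\log(2R/\tau)$ of them.*

**Total complexity.** Theorem 2.8 now applies with $K=O(dH)$ and $M=O(H)$. Appendix B gives the proofs for this section.

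## 4 A Lower Bound at the Threshold

**Theorem 4.1.** *Let $\rho L\ge1$. Suppose a possibly randomized method makes at most $N$ oracle calls. Suppose also that, on every instance in $\mathbb R^d$ satisfying Assumptions 1 and 2, it reaches residual $LR/2$ with probability at least $2/3$. Then $N\ge d/2-1$.*

The proof, in Appendix C, applies the standard random rotation argument to Example 1.1. It concerns general inclusions, as its instances need not come from min-max problems.

Thus, for $1\le\rho L\le1+(150H)^{-2}$ and $\varepsilon\le LR/2$, the oracle complexity of (1.1) lies between $d/2-1$ and $O(dH^3)$.

## 5 Conclusions

For general cohypomonotone inclusions, dimension-free guarantees end at $\rho L=1$, while polynomial guarantees continue beyond it. The extension proved here shrinks with the dimension, and its constants are small and unoptimized. We have not determined the largest possible range.

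Two further questions remain. One is whether $d\operatorname{poly}(H)$ calls suffice on the whole range of Theorem 3.1(a). The other is the stochastic complexity in this range.

## A Proofs for Section 2

### A.1 Preliminary Results

*Proof of Lemma 2.5.* A pair $z=(x,u)$ lies in $\operatorname{gra}A$ and has $p(z)=q$ exactly when
$$x=J_{\gamma G}(q-\gamma F(x)),\qquad u=(q-x)/\gamma. \tag{A.1}$$
Since $\gamma L<1$, the first equation is the fixed-point equation of a contraction. Hence $p$ is a bijection.

Let $\delta$ denote differences between two points of the graph. Expanding the squares gives
$$\|\delta w\|^2-\|\delta p\|^2=4\lambda\langle\delta u,\delta m\rangle,$$
$$\kappa^2\|\delta p\|^2-\|\delta w\|^2=4tL\eta^2\big(\langle\delta u,\delta x\rangle+L\|\delta x\|^2\big).$$
The second identity uses $\gamma^{-1}+\eta^{-1}=2L$ and $\gamma^{-1}-\eta^{-1}=2tL$. The first right-hand side is nonnegative by (1.3). The second is nonnegative because $G$ is monotone and $F$ is $L$-Lipschitz. This proves both inequalities.

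The map $\Phi:\mathbb R^d\to\mathbb R^d$ is continuous and injective, so its range is open by invariance of domain. The range is also closed, since preimages of a convergent sequence form a Cauchy sequence. Thus $\Phi$ is a bijection, and so is $w$. ∎

**Fact A.1.**

*(i) For $z=(x,u)\in\operatorname{gra}A$ and any $q$, we have $\|p(S_q(x))-q\|\le\|p(z)-q\|/(1+t)$.*

*(ii) The pair $z_0=S_{x_0}(x_0)$ satisfies $\|w(z_0)-x_0\|\le6R$.*

*Proof.* By (1.4),
$$p(S_q(x))-q=\gamma(F(x^+)-F(x)). \tag{A.2}$$

(i) Equation (A.1) gives $x=J_{\gamma G}(p(z)-\gamma F(x))$. Nonexpansiveness yields $\|x^+-x\|\le\|q-p(z)\|$. Now apply (A.2) and $\gamma L=1/(1+t)$.

(ii) Take $q=x=x_0$. Since $x^\star=J_{\gamma G}(x^\star-\gamma F(x^\star))$, we have $\|x^+-x^\star\|\le2R$, and hence $\|x^+-x_0\|\le3R$. By (A.2), $\|p(z_0)-x^\star\|\le4R$. Lemma 2.5 gives $\|w(z_0)-x^\star\|\le4\kappa R\le5R$, and the claim follows. ∎

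### A.2 Complexity of the Outer Loop

The potential below is the usual one for Halpern iteration [8, 16]. Absorbing the error into a negative square follows [1].

*Proof of Lemma 2.4.* Let $e_k=w(z_k)-c_k$, so that $\|e_k\|\le R/k^2$. By (1.3), $\langle u_k,m_k-x^\star\rangle\ge0$. Since $w(z_k)=m_k+\lambda u_k$, it follows that
$$\|m_k-x^\star\|\le\|w(z_k)-x^\star\|\le\|c_k-x^\star\|+R/k^2.$$
The point $c_{k+1}$ is a convex combination of $x_0$ and $m_k$. By induction, $c_{k+1}$ and $w(z_k)$ are within $R(1+\sum_{j\le k}j^{-2})\le3R$ of $x^\star$ for all $k\ge1$. This proves admissibility of every invocation after the first. The first is covered by Fact A.1(ii).

For the rate, set $a_0=0$ and $V_0=0$. For $k\ge1$, set
$$a_k=\lambda ku_k,\qquad h_k=k(c_k-m_k)=a_k-ke_k,\qquad V_k=\tfrac12\|a_k\|^2+\langle a_k,m_k-x_0\rangle.$$
The definition of $c_k$ gives
$$(k-1)(m_k-m_{k-1})=x_0-m_k-h_k,\qquad k(m_k-m_{k-1})=x_0-m_{k-1}-h_k.$$
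For $k\ge2$, apply (1.3) to $z_k,z_{k-1}$ and multiply by $\lambda k(k-1)$ to get
$$0\le\langle a_k,x_0-m_k-h_k\rangle-\langle a_{k-1},x_0-m_{k-1}-h_k\rangle.$$
This also holds for $k=1$, where both terms vanish. Therefore
$$\begin{aligned}
V_k-V_{k-1}&\le\tfrac12\|a_k\|^2-\tfrac12\|a_{k-1}\|^2-\langle a_k-a_{k-1},h_k\rangle\\
&=\tfrac12\|a_k-h_k\|^2-\tfrac12\|a_{k-1}-h_k\|^2\le\frac{R^2}{2k^2}.
\end{aligned}$$
Summing gives $V_k\le R^2$. On the other hand, $\langle a_k,m_k-x^\star\rangle\ge0$ implies $V_k\ge\frac12\|a_k\|^2-R\|a_k\|$. Hence $\|a_k\|\le(1+\sqrt3)R\le3R$. ∎

### A.3 Complexity of the Inner Loop

We first show that $\Phi$ is nearly affine on segments. Surjectivity of $\Phi$ is what gives an error of order $t$ rather than $\sqrt t$.

**Lemma A.2.** *For $a,b\in\mathbb R^d$ and $\theta\in[0,1]$,*
$$\big\|(1-\theta)\Phi(a)+\theta\Phi(b)-\Phi((1-\theta)a+\theta b)\big\|\le\beta\sqrt{\theta(1-\theta)}\,\|a-b\|.$$

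*Proof.* Put
$$e=(1-\theta)a+\theta b,\qquad y=(1-\theta)\Phi(a)+\theta\Phi(b),\qquad h=y-\Phi(e),$$
and $W=\theta(1-\theta)\|a-b\|^2$. For every $q$, Lemma 2.5 gives
$$\begin{aligned}
\|y-\Phi(q)\|^2+W
&\le\|y-\Phi(q)\|^2+\theta(1-\theta)\|\Phi(a)-\Phi(b)\|^2\\
&=(1-\theta)\|\Phi(a)-\Phi(q)\|^2+\theta\|\Phi(b)-\Phi(q)\|^2\\
&\le\kappa^2\big((1-\theta)\|a-q\|^2+\theta\|b-q\|^2\big)\\
&=\kappa^2\big(\|e-q\|^2+W\big)\\
&\le\kappa^2\big(\|\Phi(e)-\Phi(q)\|^2+W\big).
\end{aligned}$$
Since $\Phi$ is onto, we may choose $q$ with $\Phi(q)=\Phi(e)-h/(\kappa^2-1)$. Then $y-\Phi(q)=\kappa^2h/(\kappa^2-1)$, and the inequality becomes
$$\frac{\kappa^2}{\kappa^2-1}\|h\|^2\le(\kappa^2-1)W.$$
This says that $\|h\|^2\le\beta^2W$. ∎

*Proof of Lemma 2.6.* By Rademacher's theorem, the Jacobian $\nabla\Phi$ exists almost everywhere. Its norm is at most $\kappa$. Define
$$T=\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}\nabla\Phi,$$
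so that $\|T\|\le\kappa$. Fix a unit vector $v$ and write $D(a,r)=(\Phi(a+rv)-\Phi(a))/r$.

*Changing the length.* Let $r\le r'\le2r$. Lemma A.2 with $b=a+r'v$ and $\theta=r/r'$ gives
$$r\|D(a,r')-D(a,r)\|\le\beta\sqrt{r(r'-r)}\le\beta r.$$
Applying this $\lceil\log(\Delta/r)\rceil$ times yields
$$\|D(a,r)-D(a,\Delta)\|\le\beta\big(1+\log(\Delta/r)\big)\qquad(0<r\le\Delta). \tag{A.3}$$

*Changing the base point.* For $a,a'\in\mathcal B$,
$$\Delta\big(D(a,\Delta)-D(a',\Delta)\big)=[\Phi(a+\Delta v)+\Phi(a')]-[\Phi(a'+\Delta v)+\Phi(a)].$$
The two pairs of arguments have the same midpoint. Apply Lemma A.2 with $\theta=1/2$ to each pair, and then use the parallelogram law:
$$\|D(a,\Delta)-D(a',\Delta)\|\le\frac\beta\Delta\big(\|a-a'+\Delta v\|+\|a-a'-\Delta v\|\big)\le2\sqrt2\,\beta\le3\beta. \tag{A.4}$$

*Averaging over chords.* Let $\mathcal S$ be the projection of $\mathcal B$ onto $v^\perp$. For $s\in\mathcal S$, write the chord of $\mathcal B$ above $s$ as $[a_s,a_s+\ell_sv]$. Let $\mathbb E$ denote integration against the probability measure $\ell_s\,ds/\operatorname{vol}\mathcal B$. When $d=1$, there is a single chord.

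A Lipschitz map is absolutely continuous on lines, so Fubini's theorem gives
$$Tv=\mathbb E\,D(a_s,\ell_s).$$
The ball contains the double cone over its equatorial disc, whose volume is $\Delta\operatorname{vol}_{d-1}(\mathcal S)/d$. Consequently,
$$\mathbb E\frac\Delta{\ell_s}=\frac{\Delta\operatorname{vol}_{d-1}(\mathcal S)}{\operatorname{vol}\mathcal B}\le d.$$
Jensen's inequality then gives $\mathbb E\log(\Delta/\ell_s)\le\log d$.

Now compare $D(a,r)$ successively with $D(a,\Delta)$, $D(a_s,\Delta)$ and $D(a_s,\ell_s)$. By (A.3) and (A.4),
$$\|D(a,r)-Tv\|\le\beta\Big(1+\log\frac\Delta r\Big)+3\beta+\beta(1+\log d)=\beta\log\frac{32d\Delta}r.\qquad∎$$

*Proof of Lemma 2.7.* Take $T$ from Lemma 2.6 for the given ball, and consider one trial. We have $\|p(z)-q\|=r$ and $n\ln(1+t)\ge5(1-t/2)>\ln100$. Fact A.1(i) therefore gives $\|p(z')-q\|\le r/100$. By Lemma 2.5,
$$\left\|y-\frac{\Phi(p(z)+rv)-\Phi(p(z))}r\right\|\le\frac\kappa{100}\le0.011.$$
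Lemmas 2.5 and 2.6, together with $\beta\le4.5t$, now imply
$$0.98\le\|y\|\le1.04,\qquad \|y-Tv\|\le\frac{4.5}{30}+0.011<\frac16. \tag{A.5}$$

We claim that a rejected trial has $\|y-Bv\|>0.45$. By construction, $Bv$ lies on the ray $\{\mu b:\mu\ge0\}$. Suppose that $y$ is within $0.45$ of this ray. Since $\|y\|>0.45$, the nearest point of the ray is $\mu b$ with $\mu=\langle y,b\rangle>0$. Moreover,
$$0.87\le\sqrt{0.98^2-0.45^2}\le\mu\le1.04.$$
Then $\|y-b\|^2\le0.45^2+0.13^2<1/4$, so the trial is accepted. This proves the claim.

At a rejection, the new matrix $B^+$ satisfies
$$B^+-T=(B-T)(\mathrm{Id}-vv^\top)+(y-Tv)v^\top.$$
The two summands are orthogonal in the Frobenius inner product. By the claim and (A.5),
$$\begin{aligned}
\|B^+-T\|_F^2-\|B-T\|_F^2&=\|y-Tv\|^2-\|Bv-Tv\|^2\\
&\le\frac1{36}-\Big(0.45-\frac16\Big)^2<-\frac1{20}.
\end{aligned}$$
Within the given sequence of trials, $B$ changes only at rejections. Initially, $\|\mathrm{Id}-T\|_F^2\le(1+\kappa)^2d\le4.1d$. Hence there are at most $82d$ rejections. ∎

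*Proof of Theorem 2.8.* Each trial costs $n$ oracle calls. A rejection leaves $z$ unchanged. An acceptance gives
$$\|c-w(z')\|=r\|b-y\|\le r/2.$$
Thus every trial has $\tau_0<r\le6R$, and each invocation has at most $M$ acceptances.

(a) In reset mode, each maximal run of rejections starts with $B=\mathrm{Id}$ and has fixed $z$ and $r$. Apply Lemma 2.7 with $\Delta=r_0=r$ and a ball centered at $p(z)$. An acceptance must occur after at most $82d$ rejections. Each invocation therefore ends within $M(82d+1)$ trials.

(b) By Lemma 2.5 and admissibility, every base point satisfies
$$\|p(z)-x^\star\|\le\|w(z)-x^\star\|\le r+\|c-x^\star\|\le9R.$$
Apply Lemma 2.7 to the entire run, with the ball $\mathcal B(x^\star,9R)$, $\Delta=18R$ and $r_0=\tau_0$. There are at most $82d$ rejections in total, and at most $KM$ acceptances. ∎

### A.4 Total Complexity

Since $H\ge8$, we have
$$\log(150H)\le\tfrac32H. \tag{A.6}$$

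*Proof of Corollary 2.2.* Take $t=1/(30\log(32d))$ in case (a) and $t=1/(150H)$ in case (b). Let $K=\lceil3X/t\rceil\le4X/t$. In both cases $\log(2K)=O(H)$.

In case (b), we have $576dK^2\le(256dX)^2(150H)^2$. By (A.6), the logarithm of this quantity is at most $5H$, so the hypothesis of Theorem 2.1(b) holds. Substituting $t$ and $K$ into Theorem 2.1 proves both claims. ∎

## B Proofs for Section 3

We use Grünbaum's theorem [11]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of the body's volume.

*Proof of Lemma 3.4.* Every $c_k$ lies in $\mathcal B(x_0,2R)$, so $\|c_k-x^\star\|\le3R$. For $k\ge2$, we have $\|c_k-w(z_{k-1})\|\le4R+\tau\le6R$. For $k=1$, use $c_1=x_0$ and Fact A.1(ii). All invocations are therefore admissible.

Suppose iteration $k$ makes a cut, so that $\|u_k\|>\varepsilon$. By (1.3) and $\lambda\varepsilon\ge2\tau$,
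$$\begin{aligned}
\langle u_k,x^\star-c_k\rangle
&=\langle u_k,x^\star-m(z_k)\rangle+\langle u_k,w(z_k)-c_k\rangle-\lambda\|u_k\|^2\\
&\le\|u_k\|(\tau-\lambda\varepsilon)\le-\tau\|u_k\|.
\end{aligned}$$
Hence the cut preserves $\mathcal B(x^\star,\tau)$. This ball is contained in $\mathcal K_1$ because $\tau\le R$.

After $j$ cuts, Grünbaum's theorem gives $\tau^d\le(1-1/e)^j(2R)^d$. Since $(1-1/e)^2<1/2$, we obtain $j\le2d\log(2R/\tau)$. Every invocation except the last is followed by a cut. ∎

*Proof of Theorem 3.1.* In both cases, $\log(R/\tau)=\log(2X/t)=O(H)$. By Lemma 3.4, we may use Theorem 2.8 with $\tau_0=\tau$, $K=O(dH)$ and $M=O(H)$, once its condition on $t$ is checked.

(a) The condition holds by the choice of $t$, and $n=O(\log(2d))$. The cost is at most $2+nKM(82d+1)=O(d^2H^2\log(2d))$.

(b) We have
$$576dR/\tau=1152dX\cdot150H\le(256dX)^2\cdot150H.$$
By (A.6), the logarithm of this quantity is at most $5H$, so the condition holds. Since $n=O(H)$, the cost is at most $2+n(KM+82d)=O(dH^3)$.

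In both cases the algorithm terminates. Its stopping rule ensures $\|u\|\le\varepsilon$. ∎

*Proof of Corollary 3.2.* If $X\le d^a$, then $H\le(a+1)\log(4d)$. Theorem 3.1(b) applies and uses $O_a(d\log^3(2d))$ calls.

If $X>d^a$, use Theorem 3.1(a). It applies because $30\log(32d)\le150(a+1)\log(4d)$. Its cost is $O(X^{2/a}\log^3(2X))=O_a(X^{3/a})$. ∎

## C Proof for Section 4

*Proof of Theorem 4.1.* We may assume $N+1\le d$. Take $x_0=0$, $G=0$ and
$$F(x)=L(Qx-Re_1),$$
where $e_1$ is the first coordinate vector and $Q$ is a uniformly random orthogonal matrix. The solution $RQ^\top e_1$ has norm $R$. By Example 1.1, Assumption 2 holds for every $\rho\ge1/L$. Resolvents of $G$ reveal nothing about $Q$.

Fix the method's random seed, and treat its output $\hat x$ as query number $N+1$. Apply Gram–Schmidt to the queries. Whenever a query lies in the span already constructed, add a new orthogonal direction by a fixed rule. This produces orthonormal vectors $s_1,\dots,s_{N+1}$, where $s_j$ is determined by $Qs_1,\dots,Qs_{j-1}$.

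Conditionally on these images, $Q$ is uniform among the orthogonal matrices consistent with them. Hence $Qs_j$ is uniform on the unit sphere of their orthogonal complement. The span of $Qs_1,\dots,Qs_{N+1}$ is therefore a uniformly random subspace. Its orthogonal projector $P$ satisfies $\mathbb E\|Pe_1\|^2=(N+1)/d$.

Since $Q\hat x$ lies in this span,
$$\|F(\hat x)\|^2\ge L^2R^2\big(1-\|Pe_1\|^2\big).$$
Success thus requires $\|Pe_1\|^2\ge3/4$. By Markov's inequality, this has probability at most $4(N+1)/(3d)$. Averaging over the seed gives $2/3\le4(N+1)/(3d)$, that is, $N\ge d/2-1$. ∎

## D Additional Remarks on Related Work

**The threshold $1/L$.** As reported in [1], Fan, Li and Chen [9] conjectured $1/L$ to be the limit under the weak Minty condition, which imposes (1.2) only relative to a solution. Pethick, Mavrothalassitis and Cevher [20] removed the logarithmic factor from the weak Minty bound of [1] for $\rho L<1$. They also showed that this range is tight for the relaxed proximal point method. Lemma 2.5 needs (1.2) for all pairs of points, so we make no claim under the weak Minty condition alone.

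**Near-isometries.** Kalton [15] proved that a map of distortion $1+t$ on the unit ball of $\mathbb R^d$ is uniformly within $O(t\log(2d))$ of an isometry. Examples of Matoušková [18] show that the logarithm is needed. Lemma 2.6 is a form of this phenomenon for difference quotients, with explicit constants, and we do not claim the phenomenon as new. Our contribution is the reduction of (1.1) to inverting such a map, together with the resulting oracle bounds.

**Quasi-Newton methods.** The Frobenius potential in Lemma 2.7 is classical [5]. Jiang and Mokhtari [13] obtain global rates for monotone equations by treating Jacobian approximation as online learning driven by rejected steps. We use the same idea. Here the operator is neither monotone nor assumed differentiable, and Lemma 2.6 supplies the comparison matrix.

**Cutting planes.** Ellipsoid methods are known for nonexpansive fixed-point problems [21]. They are also known for variational inequalities under the Minty condition, including a weak Minty regime [2]. Soleymani, Farina and Jaillet [22] treat Minty inclusions with a number of resolvent calls that is nearly linear in $d$. Lemma 3.4 follows the same principle. Our bounds count only evaluations of $F$ and resolvents of $G$, so they include the cost of evaluating the resolvent of $F+G$.
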